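\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vol}{\operatorname{vol}}

\title{Discretized Lipschitz Bandits:\\ Regret Lower Bounds and a Phase Transition for the Combined KL Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Magureanu, Combes and Proutiere proposed to solve continuous Lipschitz bandits by running CKL-UCB on a grid of $K$ arms. The index of this algorithm compares a sum of $K$ KL divergences with a threshold. We determine its worst-case regret on $[0,1]^d$, up to logarithmic factors, for all thresholds outside a narrow window around $K$, when the expected rewards are bounded away from $0$ and $1$. Above the window, the best achievable regret is $T^{(2d+1)/(2d+2)}$, which is the minimax rate in dimension $2d$. On the line this is $T^{3/4}$ instead of $T^{2/3}$. Below the window, the index never triggers exploration and the algorithm is greedy. Only in this second phase can it reach the minimax rate. In fact, we show that the plain greedy algorithm is minimax optimal on a suitable grid. Finally, we compute the regret exponents for the two reward functions on which CKL-UCB was observed to beat the Zooming algorithm. On both, the ranking is eventually reversed, by a polynomial factor.
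\end{abstract}

\section{Introduction}

In the continuum-armed bandit problem of \citet{agrawal}, a decision maker repeatedly selects a point and observes a noisy value of an unknown reward function there. \citet{kleinberg} showed that for Lipschitz functions on $[0,1]$, the minimax regret over $T$ rounds is $T^{2/3}$ up to logarithmic factors, and that UCB on a uniform grid achieves it. In dimension $d$ the rate is $T^{(d+1)/(d+2)}$. The Zooming algorithm \citep{ksu} and HOO \citep{hoo} attain this rate and improve on it for benign functions; see \citet{potfer} for recent problem specific refinements.

\citet{mcp} took a different route. For a finite set of arms, they introduced an index that pools the evidence of all arms through a sum of KL divergences, and they built two algorithms on it, OSLB and CKL-UCB. For a continuous set of arms, they proposed to run these algorithms on a grid. They gave no regret bound for this proposal, but in their simulations CKL-UCB did better than KL-UCB, Zooming and HOO. Their analysis uses the threshold $\log n+(3K+1)\log\log n$ in round $n$, whereas their simulations use $\log n$. The difference is of lower order when the number $K$ of arms is fixed. On a grid, however, $K$ is a power of $T$.

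In this paper, we ask what the proposal can achieve when both the grid size and the threshold may be tuned. We are not aware of an earlier answer. Asymptotic guarantees for structured bandits, such as those of \citet{ossb}, keep $K$ fixed, and so does the lower bound of \citet{end} for optimistic algorithms in linear bandits. \citet{crop} show, for other structures, that following the asymptotically optimal allocation can give linear worst-case regret. The obstacle studied here has a different cause, namely the noise that accumulates in a sum of $K$ terms. Our analysis also involves greedy algorithms with many arms. \citet{bayati} explained their good performance in a Bayesian model by the chance that the empirical mean of some good arm never falls below a given level, and we use this idea. \citet{jedor} proved a sublinear, but not minimax, regret bound for the greedy algorithm in continuum-armed bandits.

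\medskip\noindent{\bf Our contributions.}

(a) We show that if the threshold is smaller than $K$ by a certain power of $\log\log T$, then with high probability CKL-UCB and OSLB play an empirically best arm whenever they are not in forced exploration.

(b) For all larger thresholds, we prove that the worst-case regret of CKL-UCB is at least $T^{(2d+1)/(2d+2)}$ up to logarithmic factors, whatever the grid size. The bound holds for a class of rules based on the same index.

(c) On each side of the transition, we give regret upper and lower bounds that match up to logarithmic factors, jointly in the horizon, the grid size and the threshold.

(d) We show that the greedy algorithm on a grid of $T^{(d+1)/(d+2)}$ arms has regret $O(T^{(d+1)/(d+2)})$, with no logarithmic factor.

(e) On the line, we derive matching problem specific bounds, and we apply them to the two reward functions simulated by \citet{mcp}.

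\section{Models}

The set of actions is $[0,1]^d$, with the distance $\rho(x,x')=L\|x-x'\|_\infty$ for a known $L>0$. For $\eta\in[0,1/4]$, let $\Theta_\eta$ be the set of functions $\theta:[0,1]^d\to[\eta,1-\eta]$ such that $|\theta(x)-\theta(x')|\le\rho(x,x')$. Action $x$ yields independent Bernoulli rewards with mean $\theta(x)$. We write $\theta^\star=\max\theta$ and $\Delta(x)=\theta^\star-\theta(x)$.

The action set is cut into $K=N^d$ congruent cubes, and one arm $x_k$ is placed anywhere in each of them. Let $\theta_k=\theta(x_k)$, $\Delta_k=\Delta(x_k)$ and $\rho_{jk}=\rho(x_j,x_k)$. Before round $n$, arm $k$ has been played $t_k(n)$ times, and its empirical mean is $\hat\theta_k(n)$ (zero if $t_k(n)=0$). A \emph{leader} is an arm that attains $\hat\theta^\star(n)=\max_k\hat\theta_k(n)$. The regret and the worst-case regret of an algorithm are
\[
R(T,\theta)=\EE\Big[\sum_k\Delta_k\,t_k(T+1)\Big],\qquad R_\eta(T)=\sup_{\theta\in\Theta_\eta}R(T,\theta).
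\]
The known minimax lower bounds use means close to $1/2$, so the minimax rate is $T^{(d+1)/(d+2)}$ on every $\Theta_\eta$.

We set $\ell=\log T$ and $m=\lceil\log\log T\rceil$. The positive constants $c,C$ may change from line to line. They depend only on $d$, $L$, $\eta$, the constant $\gamma$ of Section~\ref{sec:tuning} and, for the results of Section~\ref{sec:specific}, on $\theta$. We write $A\lesssim B$ if $A\le C\ell^CB$, and $A\approx B$ if $A\lesssim B\lesssim A$. Except in Theorem~\ref{th:greedy}, $T$ is assumed larger than a constant with the same dependence.

\section{Algorithms}

\subsection{The Combined KL Index}

Let $I(a,z)$ be the KL divergence between Bernoulli distributions with means $a$ and $z$. Let $I^+(a,z)=I(a,z)$ if $a<z$, and $I^+(a,z)=0$ otherwise. Given a threshold $f(n)$, the index of \citet{mcp} is
\[
b_k(n)=\sup\{q\in[\hat\theta_k(n),1]:G_k(n,q)\le f(n)\},\qquad
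G_k(n,q)=\sum_j t_j(n)\,I^+(\hat\theta_j(n),q-\rho_{jk}).
\]
The supremum is taken within the interval $[\hat\theta_k(n),1]$, so it equals $\hat\theta_k(n)$ when the set is empty. This agrees with the original analysis, which uses $b_k(n)\ge\hat\theta_k(n)$. Since $G_k(n,\cdot)$ is nondecreasing and left-continuous, we have for all $q\le1$:
\begin{equation}\label{eq:index}
b_k(n)\ge q\quad\Longleftrightarrow\quad \hat\theta_k(n)\ge q\ \text{ or }\ G_k(n,q)\le f(n).
\end{equation}

\subsection{Index Rules}

In round $n$, CKL-UCB plays an arm with $t_k(n)<\log\log n$ if there is one. If not, it fixes a leader and considers the arms whose index is strictly larger than that of the leader. It selects the least played of these arms, or the leader if there are none.

Our results use only a few features of this algorithm. We call an algorithm an \emph{index rule} if each of its rounds is either \emph{forced} or \emph{free}, in the following sense. A forced round selects an arm that has been played fewer than $m$ times. A free round occurs only after all arms have been played, and it selects an arm $j$ such that
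\begin{align}
&b_j(n)\ge\hat\theta^\star(n),\label{eq:P1}\\
&b_j(n)\ge b_k(n)\quad\text{for all $k$ with }t_k(n)<t_j(n).\label{eq:P2}
\end{align}
There are at most $mK$ forced rounds, so every arm is played within the first $mK$ rounds.

CKL-UCB is an index rule, however ties are broken. Its forced rounds are rounds $1$ and $2$ and those triggered by the $\log\log n$ condition. If it selects the leader in a free round, the leader has the largest index. If it selects another arm $j$, then $b_j(n)$ exceeds the index of the leader, while the index of a less played arm does not. In both cases \eqref{eq:P1} and \eqref{eq:P2} hold. The optimistic algorithm, which plays each arm once and then an arm of largest index, is also an index rule.

OSLB plays the leader whenever no index exceeds $\hat\theta^\star(n)$, and otherwise it explores using a linear program. We initialize it by playing each arm once, and we call its remaining rounds free.

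\subsection{Tunings}\label{sec:tuning}

Fix $\gamma\in(0,1/4)$. A \emph{tuning} is a choice of $K$ and $f$, possibly depending on $T$, such that with $F=\max_{n\le T}f(n)$,
\[
\log T\le K\le T^{1-\gamma},\qquad \log T\le F\le T^{1-\gamma},\qquad f(n)\ge F/2\ \text{ for }\sqrt T\le n\le T.
\]
A tuning is \emph{low} if $F\le K/m^{d+4}$. It is \emph{high} if $f(n)\ge2K\log\log T$ for $\sqrt T\le n\le T$. The window between these two conditions spans a factor $O((\log\log T)^{d+5})$. When $K$ is a power of $T$, the threshold $\log n$ is low and the threshold $\log n+(3K+1)\log\log n$ is high.

\section{Regret Lower Bounds}

We begin with the behavior of the algorithms under a low tuning. The proofs of all results are given in the appendices.

\begin{theorem}\label{th:collapse}
Let $\eta>0$ and $\theta\in\Theta_\eta$. Consider an index rule, or OSLB, with a low tuning. With probability at least $1-1/T$, in every free round $n\le T$, no index exceeds $\hat\theta^\star(n)$ and the selected arm is a leader.
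\end{theorem}

The reason is that many arms are underestimated after forced exploration. Together they push every sum $G_k$ above the threshold at a level slightly below $\theta^\star$. No arm then appears worth exploring, and so the underestimates are never corrected.

\begin{theorem}\label{th:lower}
Every index rule satisfies the following.

\noindent(i) If the tuning is low, then $R_\eta(T)\gtrsim K+TK^{-1/(d+1)}$. This also holds for OSLB.

\noindent(ii) If the tuning is high, then $R_\eta(T)\gtrsim T(F/T)^{1/(d+2)}+TK^{-1/d}$.

\noindent(iii) If the tuning is not low, then
\[
R_0(T)\gtrsim T(F/T)^{1/(d+2)}+TK^{-1/d}\gtrsim T^{(2d+1)/(2d+2)}.
\]
\end{theorem}

Theorems~\ref{th:collapse} and~\ref{th:lower}(iii) together cover all tunings. Either the algorithm is greedy on $\Theta_\eta$, or its worst-case regret is at least the minimax rate of a problem in dimension $2d$.

The doubling of the dimension can be understood as follows. Accuracy $\varepsilon$ requires $K\ge\varepsilon^{-d}$ arms, and hence a threshold of at least about $\varepsilon^{-d}$. Each of the $\varepsilon^{-d}$ regions of diameter $\varepsilon$ is then sampled about $F/\varepsilon^2$ times before it is dismissed. This takes $\varepsilon^{-2d-2}$ rounds in total.

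\section{Regret Analysis}

We now show that the lower bounds of Theorem~\ref{th:lower} are tight.

\subsection{A Concentration Inequality}

We need to know that the index is a valid upper confidence bound under a high tuning. At the threshold $\log n+(3K+1)\log\log n$, the inequality of \citet[Theorem 2]{mcp} is vacuous for large $n$ once $K\ge(\log n)^2$. We use the following estimate instead. Its proof multiplies mixture martingales across arms, a method due to \citet{kk}.

\begin{lemma}\label{lem:noise}
Let $\log T\le K\le T$ and $\theta\in\Theta_0$. Under any algorithm, with probability at least $1-1/T$, we have for all $n\le T$:
\begin{align}
t_k(n)\,I(\hat\theta_k(n),\theta_k)&\le4\ell\quad\text{for all }k,\label{eq:H1}\\
\sum_k t_k(n)\,I^+(\hat\theta_k(n),\theta_k)&\le\tfrac32K\log\log T.\label{eq:H2}
\end{align}
\end{lemma}

\subsection{Analysis of Index Rules}

\begin{theorem}\label{th:upper}
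Every index rule satisfies the following.

\noindent(i) If the tuning is low and $\eta>0$, then $R_\eta(T)\le2mK+CTK^{-1/(d+1)}$. This also holds for OSLB.

\noindent(ii) If the tuning is high, then $R_0(T)\lesssim T(F/T)^{1/(d+2)}+TK^{-1/d}$.
\end{theorem}

By (ii), the rate $T^{(2d+1)/(2d+2)}$ is attained by the threshold $\log n+(3K+1)\log\log n$ on a grid of about $T^{d/(2d+2)}$ arms. By (i), CKL-UCB can attain the minimax rate on $\Theta_\eta$ up to a factor $\log\log T$. For this it needs a much finer grid, with $K\approx T^{(d+1)/(d+2)}$, on which the index has no influence on its decisions.

\subsection{Analysis of the Greedy Algorithm}

The last observation suggests dropping the index. The greedy algorithm plays each arm once, and a leader in every later round.

\begin{theorem}\label{th:greedy}
For all $K=N^d$, all $T\ge1$ and all $\theta\in\Theta_0$, the greedy algorithm satisfies
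\[
R(T,\theta)\le2K+CTK^{-1/(d+1)},
\]
where $C$ depends only on $d$ and $L$. The same holds for arbitrary reward distributions on $[0,1]$ with means $\theta_k$. In particular, $K$ of order $T^{(d+1)/(d+2)}$ gives regret $O(T^{(d+1)/(d+2)})$.
\end{theorem}

\section{Triangular and Quadratic Reward Functions}\label{sec:specific}

In this section $d=1$, and $\theta$ does not depend on $T$. We use a two-sided form of the margin condition of \citet{aos}.

\begin{assumption}\label{as:margin}
There is $\beta\in(0,d]$ such that $cy^\beta\le\vol\{\Delta\le y\}\le Cy^\beta$ for all $y\in(0,1]$.
\end{assumption}

\begin{theorem}\label{th:specific}
Let $d=1$ and $\eta>0$, and let $\theta\in\Theta_\eta$ satisfy Assumption~\ref{as:margin}. Every index rule satisfies the following.

\noindent(i) If the tuning is low, then $R(T,\theta)\approx K+TK^{-1/(1+\beta)}$. This also holds for OSLB.

\noindent(ii) If the tuning is high and $(F/T)^{1/(3-\beta)}\ge1/K$, then $R(T,\theta)\approx T(F/T)^{1/(3-\beta)}$.
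\end{theorem}

\citet{mcp} take $K=\lceil\sqrt{T/\log T}\rceil$. They simulate the triangular function $0.8-0.5|0.5-x|$, for which $\beta=1$, and the quadratic function $\max(0.1,\,0.9-3.2(0.7-x)^2)$, for which $\beta=1/2$. Both belong to $\Theta_{0.1}$ for any valid choice of $L$. Under Assumption~\ref{as:margin} the zooming dimension is at most $1-\beta$, so the Zooming algorithm has regret $\lesssim T^{(2-\beta)/(3-\beta)}$ \citep{ksu}. The table gives the resulting exponents of $T$. Those of CKL-UCB are exact.

\begin{center}
\begin{tabular}{lccc}
\hline
 & worst case on $\Theta_{0.1}$ & triangular & quadratic\\
\hline
CKL-UCB, $f(n)=\log n$ & $3/4$ & $3/4$ & $2/3$\\
CKL-UCB, $f(n)=\log n+(3K+1)\log\log n$ & $5/6$ & $3/4$ & $4/5$\\
Zooming (upper bound) & $2/3$ & $1/2$ & $3/5$\\
\hline
\end{tabular}
\end{center}

For the triangular function, no low or high tuning closes the gap. Suppose, as in those simulations, that the maximizer is at distance at least $1/(4K)$ from the grid. A low tuning has regret $\gtrsim K+T/\sqrt K\ge T^{2/3}$. A high tuning has $F\ge K$. If $FK^2\ge T$, its regret is $\gtrsim\sqrt{FT}\ge T^{2/3}$. Otherwise $K<T^{1/3}$, and the discretization alone costs $cT/K\ge cT^{2/3}$.

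These statements concern large $T$. They do not contradict the simulations, which stop at $T=25000$, or the guarantees proved for fixed $K$.

\section{Conclusion}

On a grid, the combined KL index undergoes a transition when its threshold is of the order of the number of arms. Above the transition, its best worst-case rate is the minimax rate in twice the dimension. Below it, the algorithm is greedy, and this suffices for the minimax rate on a fine enough grid. Inside the transition window we have proved only the lower bound on $\Theta_0$. Our upper bounds for low tunings require means bounded away from $0$ and $1$, and we have analyzed OSLB only under low tunings.

\appendix

\section{Preliminaries}

Let $h=LK^{-1/d}$ be the $\rho$-diameter of a grid cube. A function $g$ that is $1$-Lipschitz for $\rho$ varies by at most $h$ on each cube. Hence
\begin{equation}\label{eq:count}
K\vol\{g\le y/2\}\le\#\{k:g(x_k)\le y\}\le K\vol\{g\le2y\}\qquad\text{for }y\ge2h.
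\end{equation}
In particular, a ball of radius $y\ge2h$ contains at most $CKy^d$ arms, and at least $cKy^d$ arms if $y\le1$. Note also that every $\theta\in\Theta_0$ satisfies the lower bound in Assumption~\ref{as:margin} with $\beta=d$, and the upper bound with $\beta=0$, with constants independent of $\theta$.

Let $X_{k,t}$ be the reward of the $t$-th play of arm $k$, defined for all $t\ge1$, and let $\bar X_{k,t}$ be the mean of the first $t$ of these rewards. Define
\[
V=\max_k\inf_{t\ge1}\bar X_{k,t}.
\]
Once all arms have been played, $\hat\theta^\star(n)\ge V$ under any algorithm.

\begin{lemma}\label{lem:running}
For rewards in $[0,1]$ and $y\in(0,1]$, each of the events $\{\inf_t\bar X_{k,t}\ge\theta_k-y\}$ and $\{\sup_t\bar X_{k,t}\le\theta_k+y\}$ has probability at least $y$. If the lower bound in Assumption~\ref{as:margin} holds, then
\begin{equation}\label{eq:V}
\PP[V<\theta^\star-y]\le\exp(-cKy^{1+\beta})\qquad\text{for }4h\le y\le1.
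\end{equation}
\end{lemma}

\begin{proof}
The second event is certain if $\theta_k+y\ge1$. Otherwise, we apply Doob's inequality to the nonnegative reversed martingale $(\bar X_{k,t})_t$. The event fails with probability at most $\theta_k/(\theta_k+y)\le1-y$. The first event is treated by replacing $X$ with $1-X$.

Consequently, each arm with $\Delta_k\le y/2$ satisfies $\inf_t\bar X_{k,t}\ge\theta^\star-y$ with probability at least $y/2$, independently of the other arms. By \eqref{eq:count} there are at least $cKy^\beta$ such arms, which gives \eqref{eq:V}.
\end{proof}

\section{Proof of Theorem \ref{th:collapse}}

Let $y=\eta/(2m)$ and $q_0=\theta^\star-y/3$. Since $K\ge\ell$, we have $y/3\ge4h$. Call arm $j$ \emph{unlucky} if $\bar X_{j,t}\le\theta_j-y$ for $t=1,\dots,m$. This happens if $X_{j,1}=0$ and the running means of $X_{j,2},X_{j,3},\dots$ never exceed $\theta_j+y$, because then, for $t\le m$,
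\[
t\bar X_{j,t}\le(t-1)(\theta_j+y)\le t\theta_j-\eta+my\le t(\theta_j-y).
\]
By Lemma~\ref{lem:running}, arms are unlucky independently, each with probability at least $\eta y$.

The expected number of unlucky arms within distance $y/3$ of a given arm is therefore at least $cKy^{d+1}$. As the tuning is low, $Ky^{d+1}\ge cm^3F\ge cm^3\ell$. We apply the Chernoff bound, a union bound over the arms, and \eqref{eq:V} with $\beta=d$. With probability at least $1-1/T$, we have $V\ge q_0$, and every arm has at least $cKy^{d+1}$ unlucky arms within distance $y/3$. We work on this event.

We argue by induction over the free rounds. Let $n$ be a free round, and suppose that no earlier free round selected an unlucky arm. Each unlucky arm $j$ then has $1\le t_j(n)\le m$, and so $\hat\theta_j(n)\le\theta^\star-y$. If moreover $\rho_{jk}\le y/3$, then $q_0-\rho_{jk}-\hat\theta_j(n)\ge y/3$. By Pinsker's inequality, for every $k$,
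\[
G_k(n,q_0)\ge cKy^{d+3}\ge cmF>f(n).
\]
By \eqref{eq:index}, for all $q\in[q_0,1]$, we have $b_k(n)\ge q$ if and only if $\hat\theta_k(n)\ge q$. Since $\hat\theta^\star(n)\ge V\ge q_0$, no index exceeds $\hat\theta^\star(n)$, and only the indexes of leaders attain it. The selected arm is thus a leader, by \eqref{eq:P1} or by the definition of OSLB. It is not unlucky, because $\theta^\star-y<q_0$. This completes the induction.\qed

\section{Proofs of Theorems \ref{th:lower}(i), \ref{th:upper}(i), \ref{th:greedy} and \ref{th:specific}(i)}

Let $E$ be the event of Theorem~\ref{th:collapse}. For the greedy algorithm, let $E$ be the sure event and read $m=1$ below. In this appendix either $\beta=d$ or $d=1$, so that $1+\beta>d$.

For $v\in[0,1]$, let $\sigma_k(v)=\min\{t\ge m:\bar X_{k,t}<v\}$. On $E$, an arm that has been played at least $m$ times is selected only if its empirical mean is at least $V$. Hence
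\begin{equation}\label{eq:stop}
t_k(T+1)\le\sigma_k(v)\wedge T\qquad\text{on }E\cap\{V\ge v\}.
\end{equation}
The random walk $S_t=t(\bar X_{k,t}-v)$ has increments in $[-1,1]$ and is nonnegative for $m\le t<\sigma_k(v)$. Therefore
\begin{equation}\label{eq:floor}
S_{\sigma_k(v)\wedge T}\ge-m.
\end{equation}

\subsection{Upper bounds}

Let $D=(\theta^\star-V)_+$ and $v_k=\theta_k+\Delta_k/2$. The arms with $\Delta_k\le2D$ contribute at most $2DT$ to the regret. For every other arm we have $V\ge v_k$, so \eqref{eq:stop} applies with $v=v_k$. The corresponding walk has drift $-\Delta_k/2$. By Wald's identity and \eqref{eq:floor}, $\Delta_k\EE[\sigma_k(v_k)\wedge T]\le2m$. It follows that
\[
R(T,\theta)\le2mK+2T\,\EE[D]+T\,\PP[E^c].
\]
By \eqref{eq:V},
\[
\EE[D]\le4h+\int_0^\infty\exp(-cKy^{1+\beta})\,dy\le CK^{-1/(1+\beta)}.
\]
With $\beta=d$ this proves Theorems~\ref{th:upper}(i) and~\ref{th:greedy}. For the latter, we have used only that the rewards lie in $[0,1]$. With $d=1$ it proves the upper bound in Theorem~\ref{th:specific}(i).

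\subsection{Lower bounds}

Let $\eta>0$, and let $\theta\in\Theta_\eta$ satisfy Assumption~\ref{as:margin}. We prove that $R(T,\theta)\gtrsim K+Ty$, where $y=K^{-1/(1+\beta)}$. This completes Theorem~\ref{th:specific}(i). It also gives Theorem~\ref{th:lower}(i), by taking $\theta(x)=1/2-\min(L,1/4)\|x\|_\infty$, which belongs to $\Theta_{1/4}$ and has $\beta=d$.

By \eqref{eq:count}, at least half of the arms have $\Delta_k\ge c$. All arms are played, so $R(T,\theta)\ge cK$. If $y<T^{-1/2}$, then $K\ge1/y>Ty$ and we are done. Assume from now on that $y\ge T^{-1/2}$. We use the following lemma, proved below.

\begin{lemma}\label{lem:life}
If $T^{-1/2}\le y\le\eta/12$, then $\EE[\sigma_k(\theta_k-y)\wedge T]\le24\,myT/\eta$ for every $k$.
\end{lemma}

Let $\varepsilon=(c_0/m)^{1/\beta}y$, where $c_0$ is a small constant. The ratio $y/h$ is at least a constant times a positive power of $\ell$, so $y\ge4h$ and $\varepsilon\ge2h$. By \eqref{eq:V}, the event $E'=E\cap\{V\ge\theta^\star-y\}$ has probability at least some constant $p>0$. By \eqref{eq:count}, at most $CK\varepsilon^\beta=Cc_0/(my)$ arms have $\Delta_k\le\varepsilon$. We apply \eqref{eq:stop} with $v=\theta_k-y$, and then Lemma~\ref{lem:life}:
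\[
\EE\Big[\mathbf 1_{E'}\sum_{k:\Delta_k\le\varepsilon}t_k(T+1)\Big]\le Cc_0T\le pT/2,
\]
provided $c_0$ is small enough. The remaining arms are thus played at least $pT/2$ times in expectation. Hence $R(T,\theta)\ge p\varepsilon T/2\gtrsim Ty$.\qed

\begin{proof}[Proof of Lemma \ref{lem:life}]
Let $v=\theta_k-y$, $\tau=\sigma_k(v)\wedge T$ and $\lambda=12y/\eta\le1$. An increment $\xi$ of $S$ satisfies $\EE[\xi]=y$ and $\EE[\xi^2]\ge\eta/2$. Since $e^{-z}\ge1-z+z^2/3$ for $|z|\le1$,
\[
\EE[e^{-\lambda\xi}]\ge1-\lambda y+\lambda^2\eta/6=1+\lambda y.
\]
So $e^{-\lambda S_t}(1+\lambda y)^{-t}$ is a submartingale. Optional stopping and \eqref{eq:floor} give $\EE[(1+\lambda y)^{-\tau}]\ge e^{-\lambda m}\ge1-\lambda m$. The function $s\mapsto1-(1+\lambda y)^{-s}$ is concave and vanishes at $0$. It is at least $1/2$ at $s=T$, because $\lambda yT\ge1$. It is therefore at least $s/(2T)$ on $[0,T]$, and we obtain $\EE[\tau]\le2\lambda mT$.
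\end{proof}

\section{Proof of Lemma \ref{lem:noise}}

By the Chernoff bound and a union bound over arms and sample sizes, \eqref{eq:H1} fails with probability at most $2KTe^{-4\ell}\le2/T^2$.

Arms with $\theta_k\in\{0,1\}$ contribute nothing to \eqref{eq:H2}, and we discard them. For any other arm, let $U_k$ be the set of numbers $(4/3)^i/T$, $i\ge0$, that are smaller than $\min(4\ell,I(0,\theta_k))$. Then $|U_k|\le C\ell$. For $u\in U_k$, let $a_u\in(0,\theta_k)$ solve $I(a_u,\theta_k)=u$. Let $\Lambda_{k,u}(n)$ be the likelihood ratio of the mean $a_u$ against the mean $\theta_k$, for the rewards of arm $k$ observed before round $n$. Its logarithm is nonincreasing in $\hat\theta_k(n)$ and equals $t_k(n)u$ when $\hat\theta_k(n)=a_u$. Define
\[
M_k(n)=e+\sum_{u\in U_k}\Lambda_{k,u}(n).
\]

Write $J=I^+(\hat\theta_k(n),\theta_k)$. We claim that $M_k(n)\ge\exp(3t_k(n)J/4)$ under \eqref{eq:H1}. This is clear if $t_k(n)=0$ or $J\le1/T$. Otherwise there is $u\in U_k$ with $3J/4\le u<J$. Then $\hat\theta_k(n)<a_u$, so $\Lambda_{k,u}(n)\ge e^{t_k(n)u}$, and the claim follows.

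Only one factor of $\prod_kM_k(n)$ changes in each round. This product is thus a nonnegative martingale, with initial value at most $(C\ell)^K$. By Ville's inequality, the probability that \eqref{eq:H1} holds throughout and \eqref{eq:H2} fails in some round is at most $(C\ell)^K\ell^{-9K/8}\le e^{-2K}\le1/T^2$.\qed

\section{Proofs of Theorems \ref{th:lower}(ii)--(iii), \ref{th:upper}(ii) and \ref{th:specific}(ii)}

We work on the event of Lemma~\ref{lem:noise}. By \eqref{eq:H1} and Pinsker's inequality,
\begin{equation}\label{eq:hoeff}
t_k(n)(\hat\theta_k(n)-\theta_k)^2\le2\ell.
\end{equation}
We take $\beta=0$ for the worst-case bounds, and $\beta$ as in Assumption~\ref{as:margin} for Theorem~\ref{th:specific}. In both cases $\beta\le d$, and $\vol\{\Delta\le y\}\le Cy^\beta$ for all $y>0$. The next lemma serves for both the upper and the lower bounds.

\begin{lemma}\label{lem:rounds}
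Let $\varepsilon\in(0,1]$. There are at most $C(F+K)\ell\,\varepsilon^{\beta-d-2}$ rounds $n\le T$ in which the selected arm $j$ satisfies $\Delta_j\le4\varepsilon$ and $b_j(n)\ge\theta_j+\varepsilon$.
\end{lemma}

\begin{proof}
By \eqref{eq:index}, in such a round either $\hat\theta_j(n)\ge\theta_j+\varepsilon$ or $G_j(n,\theta_j+\varepsilon)\le F$. By \eqref{eq:hoeff}, the first case accounts for at most $2K\ell/\varepsilon^2$ rounds.

For the second case, partition $[0,1]^d$ into cubes of $\rho$-diameter at most $\varepsilon/4$ and volume at least $c\varepsilon^d$. The cubes that meet $\{\Delta\le4\varepsilon\}$ lie in $\{\Delta\le5\varepsilon\}$, so there are at most $C\varepsilon^{\beta-d}$ of them. Let $Q$ be the set of arms in the cube that contains $j$. For $i\in Q$ we have $\theta_j+\varepsilon-\rho_{ij}\ge\theta_i+\varepsilon/2$. By Pinsker's inequality and \eqref{eq:hoeff},
\[
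\frac{\varepsilon^2}{4}\sum_{i\in Q}t_i(n)\le\sum_{i\in Q}2t_i(n)\Big[\big(\theta_i+\tfrac\varepsilon2-\hat\theta_i(n)\big)_+^2+\big(\hat\theta_i(n)-\theta_i\big)^2\Big]\le F+4|Q|\ell.
\]
Each such round increases $\sum_{i\in Q}t_i(n)$ by one. The cube therefore accounts for at most $1+4(F+4|Q|\ell)/\varepsilon^2$ rounds. We conclude by summing over the cubes.
\end{proof}

\subsection{Upper bounds}

Let the tuning be high, so that $K\le F$. Let $o$ be a best arm of the grid. Then $\Delta_o\le h$. Since $\theta_o-\rho_{jo}\le\theta_j$ for all $j$, \eqref{eq:H2} gives $G_o(n,\theta_o)\le f(n)$, and hence $b_o(n)\ge\theta_o$, for all $n\ge\sqrt T$.

Consider a round $n\ge\sqrt T$ that selects an arm $j$ with $\Delta_j\ge4h$ and $t_j(n)\ge32\ell/\Delta_j^2$. This round is free. If $t_o(n)<t_j(n)$, then $b_j(n)\ge\theta_o$ by \eqref{eq:P2}. If not, then $b_j(n)\ge\hat\theta_o(n)\ge\theta_o-\Delta_j/4$ by \eqref{eq:P1} and \eqref{eq:hoeff}. In both cases $b_j(n)\ge\theta_j+\Delta_j/2$.

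By Lemma~\ref{lem:rounds}, the arms with $\Delta_j\ge4h$ and $\Delta_j\in(2\varepsilon,4\varepsilon]$ are thus played at most $CF\ell\varepsilon^{\beta-d-2}$ times from round $\sqrt T$ on. This bound includes the at most $CK\ell/\varepsilon^2$ plays with $t_j(n)<32\ell/\Delta_j^2$. Let $\varepsilon_0=(F/T)^{1/(d+2-\beta)}\ge T^{-1/2}$. Summing over $\varepsilon=2^i\varepsilon_0\le1$, $i\ge0$, we get
\[
R(T,\theta)\le1+\sqrt T+4hT+2\varepsilon_0T+CF\ell\,\varepsilon_0^{\beta-d-1}\lesssim\varepsilon_0T+hT.
\]
This proves Theorem~\ref{th:upper}(ii) and the upper bound in Theorem~\ref{th:specific}(ii).

\subsection{Lower bounds}

Some point $x_0$ is at $\rho$-distance at least $h/4$ from all arms. Under $\theta(x)=1/2+(\min(h,1)/4-\rho(x,x_0))_+$, all arms have mean $1/2$. Hence $R_\eta(T)\ge cTK^{-1/d}$ for every tuning.

Now define
\[
\varepsilon=\big((F+K)\ell^2/T\big)^{1/(d+2-\beta)}\le T^{-c}.
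\]
It remains to prove a lower bound $\gtrsim\varepsilon T$. We may assume that $\varepsilon\ge2h$. For Theorem~\ref{th:lower}, the bound just proved suffices otherwise, and for Theorem~\ref{th:specific}(ii) this inequality follows from the hypothesis.

For Theorem~\ref{th:specific}(ii), $\theta$ is given. For Theorem~\ref{th:lower} we take
\[
\theta(x)=\mu+(2\varepsilon-\rho(x,x_1))_+,
\]
with $\mu=1/2$ in part (ii) and $\mu=\ell^{-3}$ in part (iii). Let $q=\theta^\star+\varepsilon$, and let $w$ be the minimum of $z(1-z)$ over $[\min\theta,q]$. In all three cases $w\gtrsim1$ and $F\ge K/\ell$. Let $r=\sum_j\Delta_jt_j(T+1)$. We show that $r\gtrsim\varepsilon T$ on the event of Lemma~\ref{lem:noise}.

\medskip\noindent\underline{Step 1: an arm about which little is learned.}
Let $B=\{k:2\varepsilon\le\Delta_k\le C_1\varepsilon\}$. By \eqref{eq:count}, $|B|\ge cK\varepsilon^\beta$ for a suitable constant $C_1\ge2$. For $k\in B$, define
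\[
s_k=\sum_jt_j(T+1)\,(q-\rho_{jk}-\theta_j)_+^2.
\]
We have $q-\rho_{jk}-\theta_j=\varepsilon+\Delta_j-\rho_{jk}\le\varepsilon+\Delta_k\le C\varepsilon$. If this quantity is positive, then $2\varepsilon\le\Delta_j+\rho_{jk}<2\Delta_j+\varepsilon$, so that $\Delta_j>\varepsilon/2$ and $\rho_{jk}<3\Delta_j$. For a given $j$, this occurs for at most $CK\Delta_j^d$ arms $k$. Moreover $\Delta_j^d\le C\varepsilon^{d-1}\Delta_j$, because either $d=1$ or $\Delta_j\le2\varepsilon$. Thus $\sum_{k\in B}s_k\le CK\varepsilon^{d+1}r$. We also have $\sum_{k\in B}t_k(T+1)\le r/\varepsilon$. By Markov's inequality over $B$, there is an arm $k\in B$, depending on the sample path, such that
\begin{equation}\label{eq:witness}
s_k\le C\varepsilon^{d+1-\beta}r\qquad\text{and}\qquad t_k(T+1)\le\frac{Cr}{K\varepsilon^{1+\beta}}.
\end{equation}

\medskip\noindent\underline{Step 2: the index of this arm stays large.}
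For all $a\in[0,1]$ and $z\le q$,
\begin{equation}\label{eq:three}
I^+(a,z)\le\tfrac98I^+(a,\theta_j)+2(z-\theta_j)_+^2/w^2.
\end{equation}
If $z\le\theta_j$, this follows from monotonicity. Let $z>\theta_j$, and note that $I(\theta_j,z)\le(z-\theta_j)^2/w$. This settles the case $a\ge\theta_j$. For $a<\theta_j$, we use the identity
\[
I(a,z)=I(a,\theta_j)+I(\theta_j,z)+(\theta_j-a)\log\frac{z(1-\theta_j)}{\theta_j(1-z)}.
\]
The last term is at most $(\theta_j-a)(z-\theta_j)/w\le(\theta_j-a)^2/4+(z-\theta_j)^2/w^2$. Pinsker's inequality then gives \eqref{eq:three}.

Only arms with $\rho_{jk}<q$ contribute to $G_k(n,q)$. For $\sqrt T\le n\le T$, these arms satisfy
\[
\sum_{j:\rho_{jk}<q}t_j(n)I^+(\hat\theta_j(n),\theta_j)\le\tfrac34f(n).
\]
For a high tuning, this follows from \eqref{eq:H2}. In Theorem~\ref{th:lower}(iii) we have $2h\le q\le2\mu$, so the sum has at most $CK\mu$ terms, and by \eqref{eq:H1} it is at most $CK/\ell^2\le CF/\ell$. Combining this with \eqref{eq:three},
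\[
G_k(n,q)\le\tfrac{27}{32}f(n)+2s_k/w^2.
\]
Suppose that $r\le c_1w^2F\varepsilon^{\beta-d-1}$, for a small enough constant $c_1$. Then \eqref{eq:witness} gives $G_k(n,q)\le f(n)$. By \eqref{eq:index}, $b_k(n)\ge\theta^\star+\varepsilon$ for all $\sqrt T\le n\le T$.

\medskip\noindent\underline{Step 3: counting the rounds.}
We keep the supposition of Step 2. At most $\sqrt T+mK$ rounds precede $\sqrt T$ or are forced, and at most $r/\varepsilon$ rounds select an arm with gap larger than $\varepsilon$. Every other round is free and selects one of the at most $CK\varepsilon^\beta$ arms $j$ with $\Delta_j\le\varepsilon$. By \eqref{eq:witness}, at most $K+Cr/\varepsilon$ of these rounds have $t_j(n)\le t_k(T+1)$. In the remaining ones, \eqref{eq:P2} gives $b_j(n)\ge b_k(n)\ge\theta_j+\varepsilon$. By Lemma~\ref{lem:rounds} and the choice of $\varepsilon$, there are at most $CT/\ell$ of those. Altogether,
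\[
T\le\sqrt T+(m+1)K+CT/\ell+Cr/\varepsilon,
\]
and so $r\ge c\varepsilon T$. Whether or not the supposition holds, we therefore have
\[
r\ge c\min\big(\varepsilon T,\;w^2F\varepsilon^{\beta-d-1}\big)=c\,\varepsilon T\min\Big(1,\frac{w^2F}{(F+K)\ell^2}\Big)\gtrsim\varepsilon T.
\]
This holds with probability at least $1-1/T$, so $R(T,\theta)\gtrsim\varepsilon T$.

\medskip
It remains to check the second inequality of Theorem~\ref{th:lower}(iii). If $K\le T^{d/(2d+2)}$, then $TK^{-1/d}\ge T^{(2d+1)/(2d+2)}$. Otherwise $F\gtrsim T^{d/(2d+2)}$, and $T(F/T)^{1/(d+2)}\gtrsim T^{(2d+1)/(2d+2)}$.\qed

\end{document}
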